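# The Cost of Computing a Learned Kernel Exactly with Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether learning the attention kernel adds anything that more softmax layers and larger feed-forward networks cannot supply. We consider softmax Transformers on $n$ tokens with $L$ layers, width $w$, real arithmetic and arbitrary locally Lipschitz feed-forward maps. We bound the size they need to compute one head with another kernel exactly.

Our main theorem covers every kernel that is real-analytic on an open set of full measure. Unless the kernel is, on some open set, an algebraic function of finitely many softmax kernels, $Lw\ge\sqrt n/80$ for almost all queries and keys. In fixed dimension, $Lw=O(\sqrt n)$ suffices for every locally Lipschitz kernel. Hence Laplace attention in dimension at least two, additive attention and soft-capped attention are as hard as possible.

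We also separate the two standard feature maps. In fixed dimension, $M$ rationally independent Fourier frequencies cost $Lw^2=\Theta(\min(M,n))$, while any $M\le n$ positive random features cost two layers of constant width. For two explicit examples with very large frequencies or inputs, the lower bounds persist at constant error, up to a logarithm, for networks of bounded sensitivity and at most exponential magnitude.

## 1 Introduction

Attention (Vaswani et al., 2017) averages values with weights given by a kernel between queries and keys (Tsai et al., 2019). Kernels with finitely many features make this average computable in linear time (Katharopoulos et al., 2020; Choromanski et al., 2021). Chowdhury et al. (2022) proposed to learn the kernel through its spectral distribution, using either Random Kitchen Sinks (RKS; Rahimi & Recht, 2007) or Positive Random Features (PRF). Their experiments show that the choice of kernel affects accuracy. Their Turing-completeness theorems concern a property that softmax Transformers also have, so they do not show that a learned kernel adds expressive power.

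It is not obvious that it does. A softmax Transformer can transform its tokens before comparing them, combine heads with either sign, and use other positions as workspace. Its feed-forward networks can evaluate any kernel on any pair of tokens that are brought together. A lower bound must exclude all such strategies. The usual communication arguments do so only for one layer, for causal models, or under unproved conjectures (§4).

**Contributions:** We prove unconditional lower bounds for exact computation that hold at every depth, with no limit on the size of the feed-forward maps. Theorem 1 shows that an analytic kernel requires $Lw=\Omega(\sqrt n)$ unless it is locally an algebraic function of softmax kernels. Theorem 2 treats the Gaussian mixture and RKS kernels of Chowdhury et al. when their frequencies are rationally independent. Theorem 3 matches both bounds in fixed dimension, and shows that learned PRF kernels with at most $n$ features are cheap. In §3 we apply these results to standard kernels and give a constant-error version for two examples, under bounds on sensitivity and magnitude.

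## 2 Simulating Kernels with Softmax Transformers

Position $i\le n$ carries a query $q_i\in\mathbb R^d$, a key $k_i\in\mathbb R^d$ and a value $v_i\in\mathbb R$. Write $x=(q_1,\dots,q_n,k_1,\dots,k_n)$. For a real kernel $\kappa$, the output of $\kappa$-attention is $A(x)v$, where

$$K_{ij}(x)=\kappa(q_i,k_j),\qquad A_{ij}(x)=\frac{K_{ij}(x)}{\sum_{j'}K_{ij'}(x)}.\tag{1}$$

It is defined whenever the denominators are nonzero.

**Learned Kernels:** A Gaussian mixture (GMM) spectral distribution gives the kernel (Wilson & Adams, 2013)

$$\kappa(q,k)=\sum_{c=1}^{C}\pi_c\,e^{-\frac12(q-k)^T\Sigma_c(q-k)}\cos\big(\mu_c^T(q-k)\big),\qquad \pi_c>0,\quad \Sigma_c\succeq0.\tag{2}$$

With equal weights and all $\Sigma_c=0$, this is the RKS kernel with frequencies $\mu_c$. The PRF kernel with frequencies $\omega_1,\dots,\omega_M$ is

$$\kappa(q,k)=\frac1M\sum_{m=1}^{M}e^{\omega_m^Tq-\|q\|^2}\,e^{\omega_m^Tk-\|k\|^2}.\tag{3}$$

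**Softmax Networks:** A *network* of depth $L\ge1$ and width $w\ge1$ alternates tokenwise maps with $L$ attention layers. The first tokenwise map sends $(q_i,k_i,v_i)$ to a residual, query, key and value $(h_i,a_i,b_i,c_i)\in(\mathbb R^w)^4$. An attention layer splits the $w$ coordinates into consecutive groups, called heads. Within each head it computes

$$o_i=\sum_{j\in I_i}p_{ij}c_j,\qquad p_{ij}=e^{a_i^Tb_j-z_i},\qquad z_i=\log\sum_{j\in I_i}e^{a_i^Tb_j}.\tag{4}$$

Here $I_i$ is a nonempty interval of positions, chosen for each layer, head and $i$. The next tokenwise map sends $(h_i,o_i)$ to a new quadruple or, after layer $L$, to the scalar output.

Tokenwise maps are **arbitrary locally Lipschitz functions** on open domains, and may differ between layers and positions. This includes feed-forward networks of any size, layer normalisation, absolute and rotary position encodings, and causal or sliding-window masks.

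A network *computes $\kappa$-attention* if it outputs $A(x)v$ whenever this is defined. It *computes $\kappa$-attention at $x$* if it does so for this one $x$ and all $v$ in some nonempty open set. Theorem 3 uses the first notion. Our lower bounds use the second, so they hold even for networks designed with knowledge of $x$.

### 2.1 Softmax-Algebraic Kernels

We work on an open box of pairs $(q,k)$. Analytic means real-analytic, with complex values allowed. A function has *finite rank* if it is a finite sum $\sum_a\alpha_a(q)\beta_a(k)$ with analytic factors. A *softmax kernel* is a function $e^s$ with $s$ real and of finite rank. Let $\mathbb F$ be the field of ratios of finite-rank functions.

We call $\kappa$ *softmax-algebraic* if, on some box, it is algebraic over

$$\mathbb F(e^{s_1},\dots,e^{s_m})$$

for some real functions $s_a$ of finite rank. Locally, a real analytic function of $q$ alone or of $k$ alone is a softmax kernel minus a constant. The definition therefore says that $\kappa$ is locally an algebraic function of finitely many softmax kernels.

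We call $\kappa$ *weakly softmax-algebraic* if the same condition holds with real-valued analytic $s_a\in\mathbb F$.

### 2.2 Analysis

Can depth produce a kernel that is not already an algebraic combination of softmax kernels? Our main result shows that it can do so only at the largest possible cost.

**Theorem 1:** *Let $\kappa$ be analytic on an open subset of $\mathbb R^d\times\mathbb R^d$ of full measure. For every $n$ and almost every $x$, every network that computes $\kappa$-attention at $x$ satisfies the following.*

*(a) If $\kappa$ is not softmax-algebraic, then $Lw\ge\sqrt n/80$.*

*(b) If $\kappa$ is not weakly softmax-algebraic, then $Lw^2>n/78$.*

The proof is in Appendix A. However large the tokenwise maps are, the Jacobian of a network at one input is described by $O(nLw^2)$ numbers. A dimension count is not enough, because $K(x)$ is described by only $2nd$ numbers. We count algebraically independent functions instead. A relative form of Ax's theorem shows that a small network must obtain most of the $n^2$ kernel entries algebraically from its own exponentials. A second count shows that most of the exponents involved have finite rank.

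The kernels (2) are softmax-algebraic, but a related argument determines their cost.

**Theorem 2:** *Let $\kappa$ be the kernel (2), with $\mu_1,\dots,\mu_C$ linearly independent over $\mathbb Q$. For every $n$ and almost every $x$, every network that computes $\kappa$-attention at $x$ satisfies*

$$13\,Lw^2\ge\min(C,n)-2d.$$

The proof is in Appendix B. The hypothesis holds almost surely for frequencies drawn independently from a density. The following constructions are proved in Appendix C.

**Theorem 3:** *There is a network computing $\kappa$-attention with*

*(a) depth $O(n/t^2)$ and width $O(td)$, for any locally Lipschitz $\kappa$ and any integer $1\le t\le\sqrt n$;*

*(b) depth $C$ and width $O(d)$, for the kernel (2);*

*(c) depth $2$ and width $d+2$, for the kernel (3) with $M\le n$.*

**Complexity Analysis:** Table 1 combines these theorems with the examples of §3.1.

| Kernel | Least size |
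|---|---|
| PRF with any $M\le n$ frequencies | $Lw^2=\Theta(1)$ |
| GMM or RKS with $C$ rationally independent $\mu_c$ | $Lw^2=\Theta(\min(C,n))$ |
| Laplace, half-integer Matérn, squared sinc ($d\ge2$) | $Lw^2=\Theta(n)$ |
| Any locally Lipschitz kernel covered by Theorem 1(a) | $Lw=\Theta(\sqrt n)$ |

*Table 1: Size of the smallest network that computes one head exactly, for fixed $d$.*

## 3 Consequences

### 3.1 Which standard kernels are hard?

**Corollary 1:** *Write $r=\|q-k\|$.*

*(a) Theorem 1(a) applies to the additive kernel $\exp\big(\sum_a\lambda_a\tanh(q_a+k_a)\big)$, where $a$ indexes coordinates and $\lambda\ne0$. It also applies to the soft-capped kernel $\exp\big(\lambda\tanh(q^Tk/\lambda)\big)$ with $\lambda>0$.*

*(b) For $d\ge2$, Theorem 1(b) applies to $\sin^2r/r^2$, and to $p(r)e^{-\lambda r}$ for any nonzero real polynomial $p$ and $\lambda>0$.*

The proof is in Appendix A.7. Additive attention is due to Bahdanau et al. (2015). The last family contains the Laplace kernel and all Matérn kernels of half-integer smoothness. For these kernels, Theorems 1(b) and 3(a) give the whole trade-off $Lw^2\asymp n$, from constant width to constant depth.

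The exceptional class in Theorem 1 has to allow ratios. Appendix C shows that $1/(q-k)$ can be computed with depth $4$ and width $2$ at every $x$ in an open set.

### 3.2 How do RKS and PRF compare?

By Theorem 3(c), a learned PRF head with at most $n$ features computes nothing that two narrow softmax layers cannot. A learned RKS head does, and it is also out of reach of small PRF Transformers.

**Corollary 2:** *Replace the heads of a network by unmasked PRF heads, each with at most $n$ arbitrary frequencies. For $\kappa$ as in Theorem 2 and almost every $x$, computing $\kappa$-attention at $x$ still requires $234\,Lw^2\ge\min(C,n)-2d$.*

This is a statement about expressivity. It does not conflict with the better accuracy of PRF in most experiments of Chowdhury et al.

### 3.3 Does the separation survive approximation?

This depends on the kernel. The Laplace kernel is a scale mixture of Gaussians. On a bounded domain, Theorem 3(b) therefore approximates it to any fixed accuracy at a size independent of $n$. Oscillating kernels can remain hard at constant error.

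Fix $x$ and write $\Psi(v)$ for the output of a network. Call the network *$R$-bounded* if its tokenwise maps are defined everywhere, are $R$-Lipschitz, and have outputs of norm at most $R$. For $v\sim\mathcal N(0,I_n)$, its *sensitivity* is $\Lambda=\mathbb E\|D\Psi(v)\|_F$.

**Theorem 4:** *Let $2m$ divide $n$, and take either*

*(a) the RKS kernel on $\mathbb R$ with frequencies $0$ and $2\pi(8m^2)^{l-1}$ for $1\le l\le m$; or*

*(b) the kernel $\sin^2r/r^2$ on $\mathbb R^2$, with $m=n/2$.*

*There is an $x$ such that, for every $R\ge3$, every $R$-bounded network satisfies*

$$\big(\mathbb E\|\Psi(v)-A(x)v\|^2\big)^{1/2}\ \ge\ 1-c_0(1+\Lambda)\sqrt{\frac{Lw^2\log(n\log R)}{m}},$$

*where $c_0$ is an absolute constant. The entries of $x$ are $O(1)$ in case (a) and at most $e^{O(n\log n)}$ in magnitude in case (b).*

The proof is in Appendix D. At this $x$, the target has sensitivity $\sqrt2+O(1/m)$, and plain averaging of the values has error $1+O(1/m)$. Suppose that $\Lambda=O(1)$ and $\log R\le n^{O(1)}$. Then beating plain averaging by a constant requires $Lw^2=\Omega(m/\log n)$, while $O(m)$ suffices for exact computation.

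## 4 Related Work

### 4.1 Lower Bounds for Transformers

**Communication:** Sanford et al. (2023) prove lower bounds for one layer of finite precision. Sanford et al. (2024) treat several layers under a conjecture on parallel computation. Chen et al. (2024) obtain unconditional polynomial bounds for causal Transformers of constant depth and finite precision. They also show that comparable bounds for encoders would imply new circuit lower bounds. Our results cover encoders of every depth. They concern exact or low-sensitivity computation of real functions, and we claim no Boolean consequence.

**Real Arithmetic:** Amsel et al. (2024) study the effect of the rank of softmax heads. Dooley et al. (2026) bound the VC dimension of multi-layer real-valued Transformers. Such bounds count parameters, so they do not apply to unrestricted tokenwise maps.

**Comparing Kernels:** Opazo (2026) and Rux et al. (2026) exhibit limitations of finite feature maps relative to softmax attention. We study the opposite direction. We are not aware of an earlier criterion that gives optimal lower bounds at arbitrary depth for a general class of kernels.

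### 4.2 Techniques

Our main tool is the theorem of Ax (1971). Comparing transcendence degree with rational dimension is standard in the study of exponential fields (Zilber, 2005). Counting linearly independent products is the method of Shoup & Smolensky (1997). The new step is to split the logits according to the tokens on which they depend, so that these tools apply to each query–key pair separately.

Theorem 3(c) uses positions as inducing points, as in the Set Transformer (Lee et al., 2019) and Agent Attention (Han et al., 2024). Theorem 4 uses sign-pattern counting (Warren, 1968). Its trade-off between size and sensitivity resembles that of Bubeck & Sellke (2021).

## 5 Conclusion

For exact computation, the kernel is a resource that depth and large feed-forward networks cannot replace cheaply. In fixed dimension, every analytic kernel that is not softmax-algebraic needs the largest possible order of $Lw$. Within spectral kernel learning, generic Fourier features have a cost linear in their number up to $n$, while up to $n$ positive features have constant cost. Theorem 1 gives only a necessary condition for a cheap simulation. We leave open the cost of softmax-algebraic kernels such as $1/(1+e^{-q^Tk})$, and constant-error bounds for explicit kernels at moderate bandwidth.

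---

# Appendix

## A Detailed Proof of Theorem 1

### A.1 Definitions

**Jacobians:** A *layout* is a choice of heads and intervals in every layer. There are finitely many layouts for given $n,L,w$. Put

$$N=13\,nLw^2.$$

Lemma S.1 shows that the Jacobian of a network with respect to $v$ has, almost everywhere, the form

$$\Phi(u)=P\big(u,(e^{s_\alpha(u)})_\alpha\big),\qquad u\in\mathbb R^N.\tag{5}$$

Here $P$ is a matrix of real polynomials determined by the layout. The $s_\alpha$ are the normalised logits $a_i^Tb_j-z_i$. They are real quadratic polynomials, and together they involve at most $3nLw$ coordinates of $u$.

**Transcendence:** The analytic functions on a box form an integral domain, and we work in its field of fractions. We write $\operatorname{td}(T/\mathbb K)$ for the transcendence degree of $\mathbb K(T)$ over $\mathbb K$. We use this consequence of Theorem 3 of Ax (1971):

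> If analytic functions $f_1,\dots,f_m$ on a box are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{td}(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m}/\mathbb C)\ge m$.

**Rank:** An analytic function $g(q,k)$ has finite rank exactly when the determinants $\det[g(q_a,k_b)]$ of some order vanish identically. Finite rank on a sub-box therefore implies finite rank on the whole box.

**Blocks:** Each of the $2n$ vectors $q_i,k_j$ is a *block*. For a set $B$ of blocks, $\mathcal O_B$ is the space of analytic functions that depend only on $B$. Order the sets of blocks as follows: the empty set, the singletons, the pairs $\{q_i,k_j\}$ in lexicographic order of $(i,j)$, and then all other sets by size. Every set precedes its proper supersets. For $|B|\ge2$, let

$$Z_B=\sum_{B'\subsetneq B}\mathcal O_{B'},\qquad Z_B^-=\sum_{B'\text{ precedes }B}\mathcal O_{B'},\qquad Z_0=\sum_{|B'|\le1}\mathcal O_{B'}.$$

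Let $\mathbb F_B$, $\mathbb F_B^-$ and $\mathbb F_0$ be the fields generated by these spaces. Below, a *pair* always means a set $B=\{q_i,k_j\}$. For a pair, $\mathbb F_B$ is the field $\mathbb F$ of §2.1.

### A.2 The Proof

There are countably many choices of $(L,w)$. It therefore suffices to prove the bounds when networks of depth $L$ and width $w$ compute $\kappa$-attention at a non-null set of points $x$. Lemma S.2 then gives one layout, a box, and a real analytic map $u(x)$ on that box with

$$K(x)=\Phi(u(x)).\tag{6}$$

**Splitting the Logits:** Let $S$ be the $\mathbb Q$-span of the functions $s_\alpha(u(x))$. Its elements are real, and they are polynomials of degree at most two in $u$.

For each $B$ with $|B|\ge2$, choose a $\mathbb Q$-basis $s_{B,1},\dots,s_{B,m_B}$ of $S\cap(Z_B^-+\mathcal O_B)$ modulo $S\cap Z_B^-$. The last set in the order contains all blocks, so these functions together span $S$ modulo $S\cap Z_0$. Write

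$$s_{B,a}\in g_{B,a}+Z_B^-,\qquad g_{B,a}\in\mathcal O_B.$$

By taking real parts we may assume that $g_{B,a}$ is real. The tuple $g_B=(g_{B,a})_a$ is linearly independent over $\mathbb Q$ modulo $Z_B^-$, and hence modulo $Z_B$.

**Counting Transcendence:** Call a pair $B=\{q_i,k_j\}$ *exceptional* if $K_{ij}$ is transcendental over $\mathbb F_B(g_B,e^{g_B})$. We claim that at most $N$ pairs are exceptional.

Let $\mathbb K=\mathbb F_0(u,\{e^s:s\in S\})$. This field contains $S$ and, by (6), every $K_{ij}$. The exponential of an element of $Z_0$ lies in $\mathbb F_0$. Hence every $e^s$ with $s\in S$ is algebraic over the field generated by $\mathbb F_0$ and the $e^{s_{B,a}}$, and

$$\operatorname{td}(\mathbb K/\mathbb F_0)\le N+\sum_Bm_B.\tag{7}$$

Let $T_B\subset\mathbb K$ consist of the $s_{B,a}$ and their exponentials, together with $K_{ij}$ if $B=\{q_i,k_j\}$. If $B'$ precedes $B$, then $T_{B'}\subset\mathbb F_B^-$. Adjoining the sets $T_B$ in order gives

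$$\operatorname{td}(\mathbb K/\mathbb F_0)\ge\sum_B\operatorname{td}(T_B/\mathbb F_B^-).\tag{8}$$

Replacing $s_{B,a}$ by $g_{B,a}$ does not change the field $\mathbb F_B^-(T_B)$. After this replacement, all generators lie in $\mathcal O_B$. By Lemma S.3, their transcendence degree is the same over $\mathbb F_B^-$ as over $\mathbb F_B$. By Lemma S.4, it is at least $m_B$, and at least $m_B+1$ if $B$ is exceptional. Comparing (7) with (8) proves the claim.

**Proof of (b):** Suppose that $\kappa$ is not weakly softmax-algebraic. Then every non-exceptional pair $B$ has some $g_{B,a}\notin\mathbb F_B$. Let $s_B$ be the corresponding $s_{B,a}$. Lemma S.3, applied in degree one, gives $s_B\notin\mathbb F_B^-$.

Suppose there are $5N$ such pairs. Each $s_B$ lies outside a field that contains all the earlier ones. By induction, the $2^{5N}$ products of subsets of these functions are linearly independent over $\mathbb C$. They are polynomials of degree at most $10N$ in the $N$ coordinates of $u$. Thus

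$$32^N\le\binom{11N}{N}\le(11e)^N,$$

which is false. So fewer than $5N$ pairs are non-exceptional, and $n^2<6N=78\,nLw^2$.

**Proof of (a):** Suppose that $\kappa$ is not softmax-algebraic. If $N>n^2/2$, then $(Lw)^2\ge Lw^2>n/26$ and we are done. Otherwise at least $n^2/2$ pairs are non-exceptional. Each such pair $B=\{q_i,k_j\}$ has some $g_{B,a}$ of infinite rank. Let $s_{ij}$ be the corresponding $s_{B,a}$.

Write $x=(\mathbf q,\mathbf k)$, fix a point $(\mathbf q^0,\mathbf k^0)$ of the box, and set

$$\tilde s_{ij}=s_{ij}(\mathbf q,\mathbf k)-s_{ij}(\mathbf q,\mathbf k^0)-s_{ij}(\mathbf q^0,\mathbf k)+s_{ij}(\mathbf q^0,\mathbf k^0).$$

This removes all one-block terms. Thus $\tilde s_{ij}$ is a function $\tilde g_{ij}(q_i,k_j)$ of infinite rank plus functions of earlier pairs. In particular, it does not depend on $q_{i'}$ for $i'>i$. All the $\tilde s_{ij}$ are polynomials of degree at most two in one list of $9nLw$ functions.

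Let $I$ be the set of rows $i$ with at least $n/4$ non-exceptional pairs, and let $t=|I|$. From $n^2/2\le tn+(n-t)n/4$ we get $t\ge n/3$. Consider the products

$$\prod_{i\in I}\tilde s_{i,j(i)},\tag{9}$$

with one non-exceptional pair chosen in each row. We show by induction on the number of rows that they are linearly independent over $\mathbb C$.

Let $i$ be the last row. A linear relation has the form $\sum_j\tilde s_{ij}G_j=0$, where each $G_j$ is a combination of products over the earlier rows. No $G_j$ depends on $q_i$.

Suppose some $G_j$ is nonzero, and take the largest such $j$. Freeze all blocks other than $q_i$ and $k_j$, at a point where $G_j$ remains a nonzero function of $k_j$. Every function of an earlier pair now depends on at most one of $q_i,k_j$. Every $G_{j'}$ depends only on $k_j$. The relation therefore shows that $\tilde g_{ij}(q_i,k_j)G_j(k_j)$ has finite rank. Dividing by $G_j$ on a sub-box shows that $\tilde g_{ij}$ has finite rank, a contradiction. So all $G_j$ vanish, and the induction hypothesis makes the relation trivial.

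There are at least $(n/4)^t$ products (9), each of degree at most $2t$. Hence

$$(n/4)^t\le\binom{9nLw+2t}{2t}\le\big(e\,(13.5\,Lw+1)\big)^{2t}.$$

This gives $\sqrt n\le29e\,Lw\le80\,Lw$. ∎

### A.3 Lemma S.1

**Statement:** Fix $x$ and a network with output $\Psi(v)$. For almost every $v$ in its domain, $D\Psi(v)$ has the form (5). If the network is $R$-bounded, the matrices $G$ in the proof have norm at most $R$.

**Proof:** All hidden vectors are locally Lipschitz in $v$. By Rademacher's theorem they are all differentiable at almost every $v$. Fix such a $v$.

Let a tokenwise map $f$ have input $y(v)$ and local Lipschitz constant $\lambda$. Difference quotients give $\|D(f\circ y)\xi\|\le\lambda\|Dy\,\xi\|$ for every $\xi$. So $D(f\circ y)=G\,Dy$ for a matrix $G$ of norm at most $\lambda$: define $G$ on the range of $Dy$ by this equation, and as zero on the orthogonal complement.

Differentiating (4) gives, within each head,

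$$\dot o_i=\sum_{j\in I_i}p_{ij}\Big[\dot c_j+(c_j-o_i)\big(\dot a_i^Tb_j+a_i^T\dot b_j\big)\Big].\tag{10}$$

Thus $D\Psi(v)$ is a product of $2L+1$ matrices. Their entries are polynomials of degree at most three in the weights $p_{ij}=e^{a_i^Tb_j-z_i}$ and the entries of $G,a,b,c,o$.

Let $u$ list all entries of $G,a,b,c,o,z$. At each position, the matrices $G$ have $6w+8w^2(L-1)\le8Lw^2$ entries. The other quantities have at most $5Lw$ entries, of which at most $3Lw$ belong to $a,b,z$. Pad $u$ with zeros to length $N$. ∎

### A.4 Lemma S.2

**Statement:** Let $\kappa$ be analytic on an open set of full measure. Suppose that networks of depth $L$ and width $w$ compute $\kappa$-attention at a non-null set of points. Then (6) holds on some box, for one layout and a real analytic map $u(x)$.

**Proof:** At each such $x$, multiply output $i$ by the constant $\sum_jK_{ij}(x)$. Lemma S.1 then gives $K(x)\in\Phi(\mathbb R^N)$ for some layout. By countability, there are a layout, a compact box $X$ near which $K$ is analytic, and an integer $\rho$ such that

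$$\{(x,u)\in X\times[-\rho,\rho]^N:\ K(x)=\Phi(u)\}$$

has a non-null projection to $X$. This set is globally subanalytic.

We use three standard properties of globally subanalytic sets (van den Dries & Miller, 1996). Projections are globally subanalytic and admit globally subanalytic sections. A non-null set has interior. A globally subanalytic map on an open set is analytic on a dense open subset. Together they give the box and the map $u$. ∎

### A.5 Lemma S.3

**Statement:** If functions in $\mathcal O_B$ satisfy a nonzero polynomial relation over $\mathbb F_B^-$, then they satisfy one over $\mathbb F_B$ of no larger degree.

**Proof:** Clear denominators, so that the coefficients lie in the ring generated by $Z_B^-$. Freeze the blocks outside $B$ at a point where some coefficient remains a nonzero function. If $B'$ precedes $B$, then $B'\cap B\subsetneq B$. Hence the frozen coefficients lie in $\mathbb F_B$. ∎

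### A.6 Lemma S.4

**Statement:** If $g=(g_1,\dots,g_m)$ in $\mathcal O_B$ is linearly independent over $\mathbb Q$ modulo $Z_B$, then $\operatorname{td}(g,e^g/\mathbb F_B)\ge m$.

**Proof:** Call this transcendence degree $t$. Finitely many algebraic relations witness that it is at most $t$. So there is a finite set $\Gamma$ of analytic functions, each depending on a proper subset of $B$, with $\operatorname{td}(g,e^g/\mathbb C(\Gamma))=t$.

Take $p$ independent copies of each block of $B$. For $\sigma\in\{1,\dots,p\}^B$, let $f^\sigma$ be $f$ evaluated at the copies selected by $\sigma$.

The $mp^{|B|}$ functions $g_a^\sigma$ are linearly independent over $\mathbb Q$ modulo constants. Indeed, given a relation and an index $\sigma$, freeze all copies not selected by $\sigma$. Every term with index $\sigma'\ne\sigma$ then lies in $Z_B$. So the coefficients with index $\sigma$ vanish.

There are at most $|\Gamma|p^{|B|-1}$ distinct functions $\gamma^\sigma$ with $\gamma\in\Gamma$. Over the field they generate, each tuple $(g^\sigma,e^{g^\sigma})$ has transcendence degree at most $t$. Ax's theorem gives

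$$mp^{|B|}\le|\Gamma|\,p^{|B|-1}+t\,p^{|B|}.$$

Letting $p\to\infty$ gives $m\le t$. ∎

### A.7 Proof of Corollary 1

Take $B=\{q,k\}$. Suppose that an analytic function $g$ and its exponential are both algebraic over $\mathbb F(e^{s_1},\dots,e^{s_m})$, with analytic $s_a\in\mathbb F$. Then

$$g\in\operatorname{span}_{\mathbb Q}(s_1,\dots,s_m)+Z_B.\tag{11}$$

To see this, discard some $s_a$ so that the rest form a basis of their span modulo $Z_B$. The discarded exponentials are algebraic over the remaining field. Now $\operatorname{td}(s,g,e^s,e^g/\mathbb F)\le m$. By Lemma S.4, the $m+1$ functions $s_a,g$ are dependent modulo $Z_B$, which proves (11).

**(a)** In both cases $g=\log\kappa$ is a rational function of softmax kernels. If $\kappa$ were softmax-algebraic, (11) would give $g$ finite rank on a box, and hence everywhere. Restrict $q$ and $k$ to a suitable coordinate axis. The slices of $g$ become nonzero multiples of $\tanh(y+\tau)$ or $\tanh(\tau y/\lambda)$, as functions of $y$. Among finitely many values $\tau>0$, the slice with the largest $\tau$ has a complex pole that the others lack. So the slices are linearly independent, a contradiction.

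**(b)** Work on a box disjoint from the diagonal. There $r$ is algebraic over $\mathbb F$. For the two families we have, respectively,

$$e^{2\mathrm ir}+e^{-2\mathrm ir}=2-4r^2\kappa\qquad\text{and}\qquad e^{-\lambda r}=\kappa/p(r).$$

If $\kappa$ were weakly softmax-algebraic, (11) would therefore give $r\in\mathbb F$. The slices $\|q-k\|$, for all $k$ in some open set, would then lie in one finitely generated extension of $\mathbb C(q)$. The elements of such an extension that are algebraic over $\mathbb C(q)$ form a finite extension.

For $d\ge2$, however, the polynomials $\|q-k\|^2$ with distinct real $k$ are squarefree and pairwise coprime over $\mathbb C$. Their square roots generate an extension of infinite degree, a contradiction. ∎

## B Proof of Theorem 2

As in A.2, we may assume (6) on a box. Let $m=\min(C,n)$ and $Q_{cij}=\frac12(q_i-k_j)^T\Sigma_c(q_i-k_j)$. Let $S$ be the $\mathbb Q$-span of the $s_\alpha(u(x))$ and the $Q_{cij}$, and let $m_0$ be its dimension modulo constants. The field $\mathbb K=\mathbb C(x,u,\{e^s:s\in S\})$ contains $S$ and every $K_{ij}$, and

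$$\operatorname{td}(\mathbb K/\mathbb C)\le2nd+N+m_0.\tag{12}$$

Put $X_{ic}=e^{\mathrm i\mu_c^Tq_i}$ and $Y_{jc}=e^{\mathrm i\mu_c^Tk_j}$. Their $2nC$ exponents lie in $\mathbb K$ and are linearly independent over $\mathbb Q$ modulo constants. They are purely imaginary, while $S$ is real. So they remain independent modulo $S+\mathbb C$, and Ax's theorem gives

$$\operatorname{td}(\mathbb K(X,Y)/\mathbb C)\ge m_0+2nC.\tag{13}$$

For each $i$, regard

$$K_{ij}=\frac12\sum_c\pi_c\,e^{-Q_{cij}}\Big(\frac{X_{ic}}{Y_{jc}}+\frac{Y_{jc}}{X_{ic}}\Big),\qquad 1\le j\le m,$$

as equations for $X_{i1},\dots,X_{im}$. Up to nonzero column factors, their Jacobian matrix is $[f_c(q_i-k_j)]_{j,c\le m}$, where $f_c(y)=e^{-y^T\Sigma_cy/2}\sin(\mu_c^Ty)$.

Exponentials of distinct polynomials without constant term are linearly independent, and the vectors $\pm\mu_c$ are distinct. So the $f_c$ are linearly independent. The arguments $q_i-k_j$ vary independently, so the determinant is not identically zero.

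By the Jacobian criterion, $X_{i1},\dots,X_{im}$ are algebraic over $\mathbb K(Y,\{X_{ic}:c>m\})$. Hence

$$\operatorname{td}(X,Y/\mathbb K)\le2nC-nm.$$

With (12) and (13), this gives $nm\le2nd+13\,nLw^2$. ∎

## C Constructions

### C.1 Proof of Theorem 3

**(a)** Split the positions into $\lceil n/t\rceil$ groups of size at most $t$. A *job* is an ordered pair $(I,J)$ of groups. List the jobs lexicographically and assign them to the positions in order, $n$ per round. There are $O(n/t^2)$ rounds, each of two layers. Every position keeps its input and two accumulators in its residual.

In the first layer, the position with job $(I,J)$ copies $(q_i)_{i\in I}$ and $(k_j,v_j)_{j\in J}$. It uses $2t$ heads whose intervals are single positions. Its tokenwise map computes $\sum_{j\in J}\kappa(q_i,k_j)(v_j,1)$ for each $i\in I$.

The positions whose jobs have first group $I$ form an interval. In the second layer, each $i\in I$ averages over this interval with zero logits and multiplies by its length. It adds its own two coordinates to its accumulators. If the interval is empty, it ignores this layer. After the last round it outputs the ratio of its accumulators.

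**Recovering Normalisers:** In the first layer of (c) and every layer of (b), the key $b_1$ is a function of $k_1$. Append $(1,k_1)$ to the value at position $1$, and zeros to the other values. Position $i$ then reads $p_{i1}>0$ and $p_{i1}k_1$. It recovers $z_i=a_i^Tb_1-\log p_{i1}$, and with it the unnormalised sums.

**(b)** In layer $c$, use query $(\Sigma_cq_i,1)$, key $(k_j,-\frac12k_j^T\Sigma_ck_j)$ and value $(\cos\mu_c^Tk_j,\sin\mu_c^Tk_j)\otimes(v_j,1)$. From $q_i$ and the unnormalised sums, position $i$ computes the contribution of component $c$ to $\sum_jK_{ij}(v_j,1)$. It accumulates these contributions and divides at the end.

**(c)** In the first layer, position $m\le M$ uses the query $(\omega_m,1)$ against the keys $(k_j,-\|k_j\|^2)$. It obtains

$$W_m=\sum_je^{\omega_m^Tk_j-\|k_j\|^2},\qquad \bar v_m=\frac1{W_m}\sum_je^{\omega_m^Tk_j-\|k_j\|^2}v_j.$$

In the second layer, position $i$ uses the query $(q_i,1)$ against the keys $(\omega_m,\log W_m)$ and values $\bar v_m$ on the interval $[1,M]$. Its output is

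$$\frac{\sum_me^{\omega_m^Tq_i}W_m\bar v_m}{\sum_me^{\omega_m^Tq_i}W_m}=(A(x)v)_i.$$

All vectors used have at most $d+2$ coordinates. ∎

### C.2 Proof of Corollary 2

For a PRF head whose queries, keys and values have dimension $d'$, construction (c) uses $2d'+1\le3d'$ coordinates. The residual must hold $h_i$ and $a_i$, which takes $2w$ coordinates. So a PRF network of depth $L$ and width $w$ is a softmax network of depth $2L$ and width $3w$. Theorem 2 gives the bound. ∎

### C.3 A Cheap Ratio

Let $d=1$ and $\kappa=1/(q-k)$. Fix $x$ with $q_i>k_j>0$ for all $i,j$. Write $f(y)=\prod_j(y-k_j)=\sum_af_ay^a$. Solving a Vandermonde system gives numbers $\lambda_l$ with $f_{a+1}=\sum_{l=1}^{2n}\lambda_l\,l^a$ for $0\le a<2n$. Since $f(k_j)=0$,

$$\frac{f(q_i)}{q_i-k_j}=\sum_{a,b=0}^{n-1}f_{a+b+1}\,q_i^ak_j^b=\sum_aq_i^a\sum_l\lambda_l\,l^a\sum_bl^b\,k_j^b.$$

So $A(x)$ is a product of diagonal matrices and four Vandermonde matrices with positive nodes. Because $y^a=e^{a\log y}$, each Vandermonde factor is one softmax layer followed by a known rescaling. Two heads accommodate the $2n$ indices $l$. This gives depth $4$ and width $2$.

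## D Proof of Theorem 4

By enlarging $c_0$, we may assume that $Lw^2\le m$ and that $R=e^\rho$ for an integer $\rho\ge2$.

**Covering the Jacobians:** Let $\mathcal J$ be the set of matrices $\Phi(u)$, over all layouts, subject to three conditions. The matrices $G$ have norm at most $R$, the entries of $a,b,c,o$ have magnitude at most $R$, and all $s_\alpha(u)\le0$. By Lemma S.1, $D\Psi(v)\in\mathcal J$ almost everywhere. Scaling the last matrices $G$ shows that $\mathcal J$ is closed under multiplication by numbers in $[0,1]$.

We claim that $\{J\in\mathcal J:\|J\|_F\le1\}$ has an entrywise $2n^{-2}$-net of size at most $e^H$, where $H=c_1N\log(n\rho)$ and $c_1\ge1$ is absolute.

For an integer $t\ge1$, replace $e^s$ by $0$ when $s<-t$, and by its Taylor polynomial of degree $8t$ when $-t\le s\le0$. The error is at most $e^{-t}$. By (10), each of the $2L+1$ factors of $\Phi$ has norm at most $(nR)^{O(1)}$ and changes by at most $(nR)^{O(1)}e^{-t}$. So some $t=O(L\log(nR))$ changes each entry of $\Phi$ by at most $n^{-2}$.

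Any $p$ real polynomials of degree at most $D$ in $N$ variables have at most $(O(pD))^N$ sign patterns (Warren, 1968; Pollack & Roy, 1993). The choice of replacements is determined by the signs of at most $n^3$ quadratics $s_\alpha(u)+t$. For each choice, the entries of the modified matrix are polynomials of degree $O(Lt)$. For the matrices we are covering, these entries lie in $[-2,2]$. Their roundings to multiples of $n^{-2}$ are then determined by the signs of $O(n^4)$ polynomials of that degree. Finally, there are at most $2^{Lw}n^{2nLw}$ layouts. Multiplying these counts proves the claim. Every point of the net has Frobenius norm at most $2$.

**A Hard Matrix:** Split the columns into $m$ groups of size $n/m$, and let $l(j)$ be the group of column $j$. Fix signs $\sigma_j$ that sum to zero in each group. Take independent uniform signs $\xi_{il}$, and put $\Xi_{ij}=\xi_{i,l(j)}\sigma_j$.

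For a net point $J$, the inner product $\langle\Xi,J\rangle$ is a sum of independent signs whose squared coefficients total at most $4n/m$. By Hoeffding's inequality, it exceeds $\tau=4\sqrt{nH/m}$ with probability at most $e^{-2H}$. Since $\sum_{L,w,\rho}e^{-H}<1$, one choice of $\Xi$ avoids all these events. Fix it. Passing from the net to $\mathcal J$ and rescaling gives, for all $L,w,\rho$ under consideration,

$$\langle\Xi,J\rangle\le(\tau+2)(1+\|J\|_F)\qquad\text{for every }J\in\mathcal J.\tag{14}$$

Let $A^*=(\mathbf 1\mathbf 1^T+\Xi)/n$. The rows of $\Xi$ sum to zero. So $A^*$ is stochastic, $\|A^*\|_F=\sqrt2$, $\|A^*-\mathbf 1\mathbf 1^T/n\|_F=1$ and $\langle\Xi,A^*\rangle=n$.

The map $\Psi$ is Lipschitz, so Gaussian integration by parts gives $\mathbb E\langle\Xi v,\Psi(v)\rangle=\mathbb E\langle\Xi,D\Psi(v)\rangle$. Also $\mathbb E\|\Xi v\|^2=n^2$. By Cauchy–Schwarz and (14),

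$$n\,\big(\mathbb E\|\Psi(v)-A^*v\|^2\big)^{1/2}\ge\mathbb E\langle\Xi v,\,A^*v-\Psi(v)\rangle\ge n-(\tau+2)(1+\Lambda).$$

Since $\tau/n=O\big(\sqrt{Lw^2\log(n\rho)/m}\big)$, this is the required bound with $A^*$ in place of $A(x)$.

It remains to find $x$ for which a common multiple of the $K_{ij}$ equals $1+\Xi_{ij}$ within $1/(2m)$. Then $\|A(x)-A^*\|_F=O(1/m)$, and this error is absorbed into $c_0$.

**Case (a):** Let $\beta=8m^2$, and set

$$q_i=\sum_{l=1}^m\frac{1-\xi_{il}}4\,\beta^{1-l},\qquad k_j=\sum_{l=1}^m\theta_{jl}\,\beta^{1-l},$$

where $\theta_{jl}=(1-\sigma_j)/4$ if $l=l(j)$ and $\theta_{jl}=1/4$ otherwise. Since $4$ divides $\beta$, the number $\beta^{l-1}(q_i-k_j)$ equals $(1-\xi_{il})/4-\theta_{jl}$ modulo $1$, within $1/(2(\beta-1))$.

The $l$-th cosine is therefore within $\pi/(\beta-1)$ of $\Xi_{ij}$ if $l=l(j)$, and of $0$ otherwise. The zero frequency contributes $1$. Hence $(m+1)K_{ij}$ is within $\pi m/(\beta-1)<1/(2m)$ of $1+\Xi_{ij}$.

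**Case (b):** Let $\chi_{ij}=(1+\Xi_{ij})/2$. Let $\beta=c_2n$ for a large even constant $c_2$, and set

$$T=\pi\beta^{4n},\qquad\zeta_i=\frac12\sum_{j=1}^n\chi_{ij}\beta^{1-j},\qquad\eta_j=\pi\beta^{j-1}.$$

Since $\beta$ is even, $\zeta_i\eta_j\equiv\frac\pi2\chi_{ij}+O(1/\beta)$ modulo $\pi$. Choose $\alpha_i,\alpha'_j\in[0,\pi)$ congruent modulo $\pi$ to $-\zeta_i^2/2$ and $-\eta_j^2/2$, respectively. Put

$$q_i=(T+\alpha_i,\ \sqrt T\,\zeta_i),\qquad k_j=-(\alpha'_j,\ \sqrt T\,\eta_j).$$

Expanding the square root gives

$$\|q_i-k_j\|=T+\alpha_i+\alpha'_j+\tfrac12(\zeta_i+\eta_j)^2+O(\beta^{-4}).$$

This distance is $T(1+O(1/\beta))$, and it is congruent to $\frac\pi2\chi_{ij}+O(1/\beta)$ modulo $\pi$. Hence $2T^2K_{ij}=1+\Xi_{ij}+O(1/\beta)$. For $c_2$ large enough, the error is at most $1/n=1/(2m)$. ∎
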